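\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\Sl}{\mathfrak{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NS}{\mathcal{N}}
\newcommand{\avg}[1]{\langle #1 \rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Fast global approximate controllability of a no-slip channel flow
by the pressure gradient and a sliding wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the incompressible Navier--Stokes equations, in dimension $d=2$ or $3$, in a periodic channel between a flat plate and a fixed wall which is a smooth graph. The fluid adheres to both. The only controls are the mean pressure gradient $u(t)\in\R^{d-1}$ and the velocity $v(t)\in\R^{d-1}$ at which the plate slides. Neither depends on the space variable. We prove that this system is small time globally approximately controllable in $L^2$, from $H^1$ data and along strong solutions, if and only if the fixed wall has no period other than those of the channel. The proof uses the mean flow created by oscillating boundary layers to imitate every boundary control with zero flux through each wall.
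\end{abstract}

% ==========================================================================
\section{Introduction}
% ==========================================================================

\subsection{Description of the system and our main result}

Let $d\in\{2,3\}$, let $\T=(\R/2\pi\Z)^{d-1}$ and let $b\in C^\infty(\T)$ be positive. We consider the channel
\[
\Omega=\{(x',x_d)\in\T\times\R \;;\; 0<x_d<b(x')\},
\]
bounded by the plate $\Gamma_0=\{x_d=0\}$ and the fixed wall $\Gamma_1=\{x_d=b(x')\}$. We identify $\R^{d-1}$ with the horizontal vectors. For $T>0$, we study the system
\begin{equation}\label{ns}
\left\{
\begin{array}{rll}
y_t+(y\cdot\nabla)y-\Delta y+\nabla p&=u(t)&\quad\mbox{in }(0,T)\times\Omega,\\
\dv y&=0&\quad\mbox{in }(0,T)\times\Omega,\\
y&=v(t)&\quad\mbox{on }(0,T)\times\Gamma_0,\\
y&=0&\quad\mbox{on }(0,T)\times\Gamma_1,\\
y(0,\cdot)&=y_0&\quad\mbox{in }\Omega.
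\end{array}
\right.
\end{equation}
The controls $u(t)$ and $v(t)$ are horizontal vectors. The pressure $p$ is periodic, so $-u(t)$ is the imposed mean pressure gradient. The plate moves rigidly in its own plane and no fluid crosses the walls. When $d=2$, there are two scalar controls.

Let $\mathcal H$ be the space of divergence-free fields of $L^2(\Omega)^d$ tangent to $\partial\Omega$, and let $\mathcal V=\mathcal H\cap H^1_0(\Omega)^d$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm. A solution is \emph{strong} if it belongs to $L^2((0,T);H^2)\cap H^1((0,T);L^2)$. We say that $b$ is \emph{primitive} if $b(\cdot+a)\neq b$ for every $a\in\T\setminus\{0\}$.

\begin{theorem}\label{thm.main}
Assume that $b$ is primitive. Let $T>0$, $y_0\in\mathcal V$, $y_1\in\mathcal H$ and $\varepsilon>0$. There exist $u,v\in C_c^\infty((0,T);\R^{d-1})$ such that system~\eqref{ns} has a strong solution on $[0,T]$ with
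\[
\|y(T,\cdot)-y_1\|\leq\varepsilon .
\]
If $b$ is not primitive, then, for every $T>0$, the states reached from $y_0=0$ by such solutions are not dense in $\mathcal H$.
\end{theorem}

For instance, one can take $b=1+\epsilon\cos x_1$ when $d=2$, or $b=1+\epsilon(\cos x_1+\cos x_2)$ when $d=3$, with $\epsilon>0$ as small as one wishes. If $y_0$ is only in $\mathcal H$, one can follow a free Leray solution up to a time at which it belongs to $\mathcal V$, and apply the theorem from there.

\subsection{A Burgers' system as a motivation}

In~\cite{M14}, Marbach proved small time global null controllability for
\[
y_t+yy_x-y_{xx}=u(t),\qquad y(t,0)=v(t),\qquad y(t,1)=0.
\]
He proposed this system as a model for a fluid with an uncontrolled no-slip wall, with $u(t)$ standing for a pressure gradient. System~\eqref{ns} is the fluid system with these same two controls. Do they still give a global result? In a flat channel they do not, since they only produce shear flows from rest. Theorem~\ref{thm.main} shows that, for approximate controllability, translation symmetry is the only obstruction.

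The result is a nonlinear one. If $b$ is even, as in the examples above, the reflection $x'\mapsto -x'$ changes $(u,v)$ into $(-u,-v)$. The Stokes system then reaches from rest only states which are odd under this reflection, and it is not approximately controllable. Burgers' equation with the sole control $u(t)$ has a similar parity defect, which its nonlinearity does not repair locally~\cite{M18,NT}.

\subsection{Previous works concerning Navier--Stokes controllability}

Global controllability is known when the whole boundary is controlled~\cite{FI}, and when the uncontrolled walls carry a Navier slip condition~\cite{CMS}. For no-slip walls, the problem of J.-L.~Lions which motivated~\cite{M14} was first treated with a small additional force~\cite{CMSZ}. It has recently been solved in smooth bounded domains by Huang, Liu and Zhuo~\cite{HLZ} and by Liao, L\"u, Wang and Zhang~\cite{LLWZ}. Huang, Liu, Zhang and Zhuo~\cite{HLZZ} then treated tangential boundary controls in dimension three. These works obtain exact controllability, which we do not. However, their controls, even when called scalar, are arbitrary functions of time \emph{and space} on an open set.

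Finitely many controls depending only on time were studied by Agrachev and Sarychev~\cite{AS} and Shirikyan~\cite{S}. Their saturation method has been applied on tori and, in some domains, under slip conditions. Buffe, Duca and Parada~\cite{BDP} obtained approximate controllability on the torus with $8$ (if $d=2$) or $24$ (if $d=3$) suitably designed localized forces. In system~\eqref{ns} the walls are no-slip and there is no profile to design. We know of no earlier global controllability result in this situation.

Our proof shares several tools with~\cite{LLWZ}. That paper contains the case $W=0$ of formula~\eqref{S} below, the splitting of an oscillation into many small ones absorbed by Hardy's inequality, the corrected energy of Lemma~\ref{lem.stab}, and the first step of Section~\ref{sec.wall} in a slightly different form. Oscillating layers are also central in~\cite{HLZ}. A normal flux is produced from tangential controls in~\cite{HLZZ}, in dimension three, by a cubic interaction. The mean flow induced by an oscillating layer is known in fluid mechanics as steady streaming~\cite{R}. The new ingredients are a saturation argument carried out on the boundary, the interaction between the two controls which starts it, its link with the geometry of the wall, and a quadratic pumping effect valid in both dimensions. We prove all the layer estimates that we use.

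\subsection{Strategy for steering the system}

With controls on the whole boundary, the fluid can be flushed (Section~\ref{sec.full}). We then show that $u$ and $v$ can imitate such controls. Two effects of oscillating layers are established in Section~\ref{sec.layers}. \emph{Streaming} creates a mean tangential velocity, and \emph{pumping} creates a mean normal velocity. They are used in three stages.

\medskip
\textbf{Sliding on the plate.} An oscillating pressure gradient creates a potential flow, whose trace on the plate depends on the shape of the opposite wall. Making the plate oscillate under this flow produces non-uniform slip velocities. By iteration we obtain all of them when $b$ is primitive (Section~\ref{sec.plate}).

\textbf{Blowing through the plate.} Pumping turns these slip velocities into normal velocities. Thus the plate behaves like a fully controlled boundary.

\textbf{Reaching the fixed wall.} The plate can now drive many potential flows. Their streaming, followed by pumping, makes the fixed wall behave like a controlled boundary too (Section~\ref{sec.wall}).

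\medskip
Each layer has a small Reynolds number and is much thinner than the previous ones. Its effect is small, but the smallness that we require does not depend on the flow to which it is added. This is why large effects can be accumulated.

\subsection{A stability lemma}

We use the standard theory of the Stokes operator and of strong solutions~\cite{T}. Strong solutions exist locally, are unique, and continue as long as their $H^1$ norm is bounded. They are smooth up to the boundary for $t>0$ when the force and the boundary data are smooth. We set $\NS(Y)=Y_t+(Y\cdot\nabla)Y-\Delta Y$. The symbol $\equiv$ denotes equality modulo gradients of periodic functions. Let $n$ be the \emph{inward} unit normal and $\rho$ the distance to $\partial\Omega$. By Hardy's inequality, we can fix $\eta>0$ such that
\[
\eta\,\|r/\rho\|^2\leq\tfrac12\|\nabla r\|^2\qquad\text{for all }r\in H^1_0(\Omega)^d .
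\]

\begin{lemma}\label{lem.stab}
Let $t_0\in(0,T)$, $\alpha\in C^\infty([t_0,T])$ and $h\in C^\infty(\overline\Omega)^d$. For $\delta$ in a sequence tending to $0$, let $Y^\delta$ be smooth divergence-free fields on $[t_0,T]\times\overline\Omega$ with $\NS(Y^\delta)\equiv u^\delta(t)+R^\delta$. Assume that, with $C$ independent of $\delta$,
\begin{gather}
|Y^\delta|+\rho|\nabla Y^\delta|\leq C/\delta,\label{st1}\\
\big|\nabla\big(Y^\delta-\delta^{-1}\alpha(t)\cos(t/\delta^2)h\big)\big|\leq K^\delta(t)+\eta/\rho^2,
\qquad \|K^\delta\|_{L^1}\leq C,\label{st2}\\
\|R^\delta\|_{L^1(L^2)}\leq C\delta,\qquad \|R^\delta\|_{L^2(L^2)}\leq C.\label{st3}
\end{gather}
Then, for small $\delta$, the Navier--Stokes system with force $u^\delta$ and with the same initial and boundary values as $Y^\delta$ has a strong solution $y^\delta$ on $[t_0,T]$. Moreover $\sup_t\|y^\delta-Y^\delta\|=O(\delta)$.
\end{lemma}

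\begin{proof}
We drop the index $\delta$. Let $\mathbb P$ be the Leray projector and $A$ the Stokes operator. The difference $r=y-Y$ solves
\[
r_t+Ar+\mathbb P\big((Y\cdot\nabla)r+(r\cdot\nabla)Y+(r\cdot\nabla)r+R\big)=0,\qquad r(t_0)=0.
\]
We work on the largest interval on which $r$ is strong, $\|r\|^2\leq\delta$ and $\|\nabla r\|^2\leq1/\delta$. By~\eqref{st1} and Hardy's inequality,
\begin{equation}\label{lin}
\|(Y\cdot\nabla)r+(r\cdot\nabla)Y\|\leq C\delta^{-1}\|\nabla r\|.
\end{equation}
Let $r_\flat$ be the spectral projection of $r$ on $\{A\leq\delta^{-2}\}$. The equation, estimate~\eqref{lin} and the bound $\|r\otimes r\|\leq C\|\nabla r\|^2$ give
\[
\|r-r_\flat\|\leq\delta\|\nabla r\|,\qquad
\delta\|\partial_tr_\flat\|\leq C\|\nabla r\|+C\|\nabla r\|^2+\delta\|R\|.
\]
We introduce $q(r)=\int_\Omega((r\cdot\nabla)h)\cdot r$ and the corrected energy
\[
E=\tfrac12\|r\|^2+\delta\,\alpha\sin(t/\delta^2)\,q(r_\flat),
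\]
which is equivalent to $\|r\|^2$ for small $\delta$. In $E'$, the terms of size $\delta^{-1}$ add up to $\delta^{-1}\alpha\cos(t/\delta^2)(q(r_\flat)-q(r))$, which is $O(\|r\|\|\nabla r\|)$. Using~\eqref{st2}, we obtain
\[
E'+\tfrac12\|\nabla r\|^2\leq(K+C)\|r\|^2+C\|r\|\big(\|\nabla r\|+\|\nabla r\|^2+\|R\|\big).
\]
Since $\|r\|^2\leq\delta$, this yields $E'+\frac14\|\nabla r\|^2\leq C(1+K)E+C\|R\|\sqrt E$. By Gr\"onwall's lemma, $\sup\|r\|^2+\int\|\nabla r\|^2\leq C\delta^2$. Testing the equation against $Ar$ and using~\eqref{lin} again,
\[
\frac{d}{dt}\|\nabla r\|^2\leq C\delta^{-2}\|\nabla r\|^2+C\|\nabla r\|^6+C\|R\|^2\leq C\delta^{-2}\|\nabla r\|^2+C\|R\|^2 .
\]
Hence $\|\nabla r\|\leq C$. Both a priori bounds are improved for small $\delta$, so the interval is $[t_0,T]$.
\end{proof}

% ==========================================================================
\section{Analysis of the fully controlled system}\label{sec.full}
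% ==========================================================================

From now on, $T$ and $y_0\in\mathcal V$ are fixed. Let $\BB$ be the space of all $g\in C_c^\infty((0,T)\times\partial\Omega;\R^d)$ whose flux through each wall vanishes at each time. Solving the stationary Stokes system at each time gives a smooth divergence-free lifting $\ell g$. Fields defined on one wall are extended by zero on the other one.

Let $u\in C_c^\infty((0,T);\R^{d-1})$ and $g\in\BB$. We say that $(u,g)$ is \emph{admissible} if system~\eqref{ns}, with its boundary conditions replaced by $y=g$ on $\partial\Omega$, has a strong solution on $[0,T]$. We denote this solution by $y[u,g]$.

\subsection{Flushing the channel}

We use Coron's return method~\cite{C}, with a partition of unity as in~\cite{CMS}.

\begin{proposition}\label{prop.flush}
For all $y_1\in\mathcal H$ and $\varepsilon>0$, there exists $g\in\BB$ such that $(0,g)$ is admissible and $\|y[0,g](T)-y_1\|\leq\varepsilon$.
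\end{proposition}

\begin{proof}
Let $X=\nabla(e^{x_d}\sin x_1)$. This field is divergence-free, has zero flux through each wall, and satisfies $|X|\geq1$ on $\overline\Omega$. Let $w_0$ be smooth, divergence-free and zero on $\partial\Omega$. We first build $\beta\in C_c^\infty(0,1)$ and a smooth divergence-free field $w(s,x)$, with zero flux through each wall, such that
\begin{equation}\label{lineuler}
\partial_sw+\beta\big((X\cdot\nabla)w+(w\cdot\nabla)X\big)\equiv0,
\end{equation}
with $w=w_0$ near $s=0$ and $w=0$ near $s=1$.

Cut $X$ off far from $\overline\Omega$ and let $\phi_\tau$ be its flow on $\T\times\R$. In $\overline\Omega$, the potential increases at rate at least $1$ along the flow, so every point leaves $\overline\Omega$. We can thus cover $\overline\Omega$ by finitely many open sets $O_i$ with $\phi_{\tau_i}(\overline{O_i})\cap\overline\Omega=\emptyset$ for some $\tau_i>0$. Write $w_0=\sum m_i$ on $\overline\Omega$, where the one-form $m_i$ is compactly supported in $O_i$. Let $\chi_i$ decrease from $1$ to $0$ in a small neighborhood of $\tau_i$. Let $\tau(s)$ be zero near $s=0$ and a large constant near $s=1$. We set $\beta=\tau'$ and
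\[
m(s)=\sum_i\chi_i(\tau(s))\,(\phi_{\tau(s)})_*m_i .
\]
Since $\nabla X$ is symmetric in $\Omega$, the field $m$ solves~\eqref{lineuler} there. So does any gradient. We take $w=m-\nabla(\pi+c(s)x_d)$, where $\Delta\pi=\dv m$, $\pi=0$ on $\partial\Omega$, and $c(s)$ cancels the flux through the walls.

By density, we can assume that $y_1$ is smooth and compactly supported in $\Omega$. Reversing time, we get a pair $(\beta_1,w_1)$ joining $0$ to $y_1$. Let $y^f$ be the free strong solution on a short interval $[0,2t_0]\subset[0,T)$, and let $(\beta,w)$ join $y^f(t_0)$ to $0$. Let $\chi$ be equal to $1$ near $0$ and to $0$ near $1$. We define
\[
Y^\delta=\left\{
\begin{array}{ll}
\delta^{-1}\beta(s)X+w(s)+\chi(s)\big(y^f(t)-y^f(t_0)\big)&\text{if }t=t_0+\delta s,\\
\delta^{-1}\beta_1(s)X+w_1(s)&\text{if }t=T-\delta+\delta s,
\end{array}\right.
\]
for $s\in[0,1]$, and $Y^\delta=0$ in between. This field continues $y^f$ smoothly after $t_0$, and its trace belongs to $\BB$. By~\eqref{lineuler}, $\NS(Y^\delta)\equiv O(1)$ on two time intervals of length $\delta$. Lemma~\ref{lem.stab} applies with $\alpha=0$ and with $K^\delta=C/\delta$ on these intervals. Since $Y^\delta(T)=y_1$, the result follows.
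\end{proof}

\subsection{Removable boundary data}

Let $\Sl\subset\BB$ be the space of the boundary data allowed in~\eqref{ns}, namely a horizontal vector $v(t)$ on $\Gamma_0$ and zero on $\Gamma_1$. We say that $f\in\BB$ is \emph{removable} if, for every admissible $(u,g)$ and every $\varepsilon>0$, there is an admissible $(u',g')$ such that
\begin{equation}\label{removable}
g'\in g-f+\Sl\qquad\text{and}\qquad\|y[u',g'](T)-y[u,g](T)\|\leq\varepsilon .
\end{equation}
Let $\KK$ be the set of removable data. In view of Proposition~\ref{prop.flush}, our goal is to prove that $\KK=\BB$.

\begin{lemma}\label{lem.K}
\begin{enumerate}
\item[(i)] $\Sl\subset\KK$ and $\KK+\KK\subset\KK$.
\item[(ii)] To prove that $f\in\KK$, it suffices to check~\eqref{removable} with $\KK$ in place of $\Sl$.
\item[(iii)] If $f_m\in\KK$ and $f_m\to f$ in $C_c^\infty((0,T)\times\partial\Omega)$, then $f\in\KK$.
\end{enumerate}
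\end{lemma}

\begin{proof}
For $f\in\Sl$, take $(u',g')=(u,g)$. The rest of (i), and (ii), follow by applying the definition twice. For (iii), we apply Lemma~\ref{lem.stab} to $y[u,g]+\ell(f_m-f)$, with $\alpha=0$ and $\delta=1/m+\|\ell(f_m-f)\|_{C^2}$. It shows that $(u,g-f+f_m)$ is admissible for large $m$, with a final state tending to $y[u,g](T)$. We conclude by (ii).
\end{proof}

Let $\CC$ be the set of smooth tangent fields $f$ on $\partial\Omega$, independent of time, such that $\alpha^2f\in\KK$ for all $\alpha\in C_c^\infty(0,T)$. It is a closed convex cone of $C^\infty$. Hence $\LL=\CC\cap(-\CC)$ is a closed vector space. Any $\beta\in C_c^\infty(0,T)$ is a difference of squares, since $4\beta=(\chi+\beta)^2-(\chi-\beta)^2$ when $\chi=1$ on its support. Therefore
\begin{equation}\label{L}
f\in\LL\quad\Longrightarrow\quad\beta f\in\KK\quad\text{for all }\beta\in C_c^\infty(0,T).
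\end{equation}
Finite sums of such products are dense. So, if $\LL$ contains all tangent fields on a wall, then all time-dependent tangent data on this wall are removable.

% ==========================================================================
\section{Oscillating boundary layers and their mean effect}\label{sec.layers}
% ==========================================================================

\subsection{Formal expansions}

Let $\Sigma$ be one of the walls, or their union. Near $\Sigma$, we write $x=\sigma+\rho\,n(\sigma)$ with $\sigma\in\Sigma$. We use the fast variables
\[
z=\rho/\delta,\qquad\varphi=t/\delta^2+\Phi(\sigma)/\delta ,
\]
where $1/\delta$ is an integer and $\Phi$ is either $0$ or one of the functions $\pm x_j$, $j<d$. We set $k=\nabla_\Sigma\Phi$. Since the walls are graphs, the fields $k_j=\nabla_\Sigma x_j$ form a basis of each tangent space. Let $\gamma_0=\frac12\min|k_j|\in(0,\frac12]$, the minimum being taken over $j$ and $\partial\Omega$.

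Let $E^m_\gamma=e^{-\gamma z}H^m((\R/2\pi\Z)\times\R_+)$. A \emph{profile} is a function $U(t,\sigma,\varphi,z)$ which is smooth in $(t,\sigma)$ with values in $E^m_\gamma$, for all $m$ and all $\gamma<\gamma_0$. Profiles are stable under products, differentiation, multiplication by $z$ and integration from $z=\infty$. We write $\avg U$ for the mean in $\varphi$, $\widetilde U=U-\avg U$, and $U^\tau$ for the tangential part.

On profiles, $\partial_t$ acts as $\delta^{-2}\partial_\varphi+\partial_t$, and $\nabla$ acts on Cartesian components as
\[
\delta^{-1}n\,\partial_z+\Lambda(\sigma,\delta z)\big(\delta^{-1}k\,\partial_\varphi+\nabla_\Sigma\big).
\]
Here $\Lambda(\sigma,\rho)$ is the inverse of the differential of $\sigma\mapsto\sigma+\rho n$, which is symmetric, and $\Lambda(\sigma,0)=I$. After a Taylor expansion, the leading parts of $\nabla$ and $\Delta$ are $\delta^{-1}D$ and $\delta^{-2}D^2$, with
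\[
D=k\,\partial_\varphi+n\,\partial_z,\qquad D^2=|k|^2\partial_\varphi^2+\partial_z^2 .
\]

We look for formal series
\[
Y=\sum_{j\geq-1}\delta^jY_j,\qquad U=\sum_{j\geq-1}\delta^jU_j,\qquad P=\sum_{j\geq-1}\delta^{j-1}P_j .
\]
The $U_j$ and $P_j$ are profiles. The $Y_j$ are smooth divergence-free fields on $\overline\Omega$ which depend on $t$ and, only when $\Phi=0$, periodically on $\varphi$. The layer equations are
\begin{equation}\label{layer}
\left\{
\begin{array}{rl}
U_t-\Delta U+(Y\cdot\nabla)U+(U\cdot\nabla)Y+(U\cdot\nabla)U+\nabla P&=0,\\
\dv U&=0,
\end{array}\right.
\end{equation}
where $Y$ and $\nabla Y$ are expanded in powers of $\rho=\delta z$. The profiles $U_j,P_j$ first appear at order $\delta^{j-2}$ in the first equation, and $U_j$ first appears at order $\delta^{j-1}$ in the second one. With $J=1/\det\Lambda$, we have
\begin{equation}\label{div}
J\dv U=\delta^{-1}\partial_z(JU\cdot n)+\delta^{-1}\partial_\varphi(Jk\cdot\Lambda U^\tau)+\dv_\Sigma(J\Lambda U^\tau).
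\end{equation}
Let us integrate this identity in $(\sigma,z)$. If the divergence equation holds up to order $\delta^{j-1}$, we get, on each wall $\Gamma\subset\Sigma$,
\begin{equation}\label{flux}
\int_\Gamma\avg{U_j}\cdot n\,\big|_{z=0}=0,\qquad\text{and also}\quad\int_\Gamma U_j\cdot n\,\big|_{z=0}=0\quad\text{if }\Phi=0 .
\end{equation}

Let $\chi(\rho)$ be a cutoff equal to $1$ near $\Sigma$. For an integer $N$, we denote by $g^\delta$ the trace on $\partial\Omega$ of the truncated field $\sum_{j\leq N}\delta^j(Y_j+\chi U_j)$.

\begin{lemma}\label{lem.close}
Let $(u,g)$ be admissible and $\bar y=y[u,g]$. Let $(Y,U,P)$ solve~\eqref{layer} at every order, with $Y_{-1}=\alpha(t)\cos\varphi\,h(x)$ if $\Phi=0$ and $Y_{-1}=0$ otherwise. Assume that $Y-\bar y$, $U$ and $P$ vanish for $t$ outside a compact subset of $(0,T)$. Assume also that, for each $N\geq2$, we have $g^\delta\in\BB$ and
\begin{equation}\label{outer}
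\NS\Big(\sum_{j\leq N}\delta^jY_j\Big)\equiv u^\delta(t)+O(\delta)
\end{equation}
uniformly, for some $u^\delta\in C_c^\infty((0,T);\R^{d-1})$. If
\begin{equation}\label{small}
\sup z^2|DU_{-1}|\leq\eta/2,
\end{equation}
then, for a large fixed $N$ and small $\delta$, the pair $(u^\delta,g^\delta)$ is admissible, and $y[u^\delta,g^\delta](T)\to\bar y(T)$ in $L^2$.
\end{lemma}

\begin{proof}
The truncated field solves the layer equations up to $O(\delta^{N-1})$, and each derivative of the error costs at most $\delta^{-2}$. Its divergence has zero integral because $g^\delta\in\BB$. We remove this divergence by solving at each time a stationary Stokes system with zero trace. For large $N$, the correction is $O(\delta^3)$ in $C^2$ of space and time. The resulting field $Y^\delta$ has a residual $O(\delta)$ in $L^\infty$, satisfies~\eqref{st1}, and equals $\bar y$ near $t=0$ and $t=T$. Finally,
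\[
\rho^2\Big|\nabla\sum_{j\leq N}\delta^j\chi U_j\Big|\leq\sup z^2|DU_{-1}|+C\delta\leq\eta .
\]
Hence~\eqref{st2} holds with a constant $K^\delta$, and Lemma~\ref{lem.stab} applies.
\end{proof}

Note that condition~\eqref{small} does not involve $\bar y$.

\subsection{Streaming: creation of a tangential velocity}

For tangent fields $B$ and $B'$ on $\Sigma$, we write $\nabla_BB'$ for the covariant derivative, and we set $Q(B)=\nabla_BB+2B\dv_\Sigma B$. Given a real tangent field $h$ and a complex tangent field $W$, we write $B=W-h=B_1+iB_2$ and define $S(h,W)$ by
\begin{equation}\label{S}
\begin{split}
-4S(h,W)={}&2\big(\nabla_hB_2+\nabla_{B_2}h+2B_2\dv_\Sigma h\big)+Q(B_1)+Q(B_2)\\
&+B_2\dv_\Sigma B_1-B_1\dv_\Sigma B_2 .
\end{split}
\end{equation}

\begin{proposition}\label{prop.stream}
Let $\Sigma=\partial\Omega$ or $\Sigma=\Gamma_1$. In the second case, assume that all the data of $\BB$ supported on $\Gamma_0$ are removable. Let $h=e+\nabla\vartheta$, where $e\in\R^{d-1}$ and $\vartheta\in C^\infty(\overline\Omega)$ is harmonic, and assume that $h\cdot n=0$ on $\Sigma$. Let $W$ be a complex tangent field on $\Sigma$ whose real and imaginary parts belong to $\LL$. Then $S(h|_\Sigma,W)\in\CC$.
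\end{proposition}

\begin{proof}
Fix an admissible pair $(u,g)$, its solution $\bar y$, and $\alpha\in C_c^\infty(0,T)$. We take $\Phi=0$, $\mu=e^{i\pi/4}$ and
\[
Y_{-1}=\alpha\cos\varphi\,h,\qquad U_{-1}=\alpha\re\big(Be^{i\varphi-\mu z}\big),\qquad P_{-1}=0 .
\]
These fields are tangent on $\Sigma$. They solve~\eqref{layer} at leading order because $\mu^2=i$.

\medskip
\textbf{Construction of the next terms.} We require that, on $\Sigma$ and at $z=0$,
\begin{equation}\label{bc}
Y_0+U_0=g+\avg{U_0^\tau},\qquad Y_j+U_j=0\quad(j\geq1).
\end{equation}
Let $j\geq0$ and assume that the terms of lower index are known.

First, the divergence equation gives $\partial_z(U_j\cdot n)$, which we integrate from infinity. In particular $\partial_z(U_0\cdot n)=-\dv_\Sigma U_{-1}$, so $\avg{U_0\cdot n}=0$.

Second, we set $\widetilde Y_j=Z_j+\nabla\pi_j$. The field $Z_j$ has zero mean in $\varphi$ and is defined below from earlier terms. The function $\pi_j$ solves the Neumann problem which makes $\widetilde Y_j$ divergence-free, with $\widetilde Y_j\cdot n=-\widetilde U_j\cdot n|_{z=0}$ on $\Sigma$ and $\widetilde Y_j\cdot n=0$ on $\partial\Omega\setminus\Sigma$. This problem is solvable by~\eqref{flux}.

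Third, the tangential part of the momentum equation at order $\delta^{j-2}$ reads
\[
(\partial_\varphi-\partial_z^2)U_j^\tau=-\big(Y_j\cdot n|_\Sigma+U_j\cdot n\big)\partial_zU_{-1}+\text{known profiles}.
\]
The right-hand side is known, since~\eqref{bc} prescribes $Y_j\cdot n|_\Sigma$. We obtain $\avg{U_j^\tau}$ by integrating twice from infinity. We obtain $\widetilde U_j^\tau$ by Fourier series in $\varphi$, with the Dirichlet value $-\widetilde Y_j^\tau$. The Green function of the mode $m\neq0$ decays at the rate $\sqrt{|m|/2}>\gamma_0$, so $U_j^\tau$ is a profile. The normal part of the momentum equation then gives $\partial_zP_j$.

Fourth, we set $\avg{Y_0}=\bar y$ and, for $j\geq1$, $\avg{Y_j}=-\ell(\avg{U_j}|_{z=0})$. This is allowed by~\eqref{flux}, and~\eqref{bc} holds. By induction, all the terms except $\bar y$ vanish for $t$ outside the support of $\alpha$.

\medskip
\textbf{The equation away from the walls.} Write $\mathcal B(a,a')=(a\cdot\nabla)a'+(a'\cdot\nabla)a$. This is a gradient when $a$ and $a'$ are curl-free. We set
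\[
u^\delta=u+\frac{d}{dt}\Big(\delta^{-1}\alpha\cos(t/\delta^2)\Big)e,
\]
so that $\NS(\delta^{-1}Y_{-1})\equiv u^\delta-u$. The remaining terms of orders $\delta^{-2}$, $\delta^{-1}$ and $1$ in~\eqref{outer} are
\[
\partial_\varphi Y_0,\qquad\partial_\varphi Y_1+\alpha\cos\varphi\,\mathcal B(h,Y_0),\qquad\partial_\varphi Y_2+\mathcal E-u,
\]
where $\mathcal E=\alpha\cos\varphi\,\mathcal B(h,Y_1)+(\partial_t-\Delta)Y_0+(Y_0\cdot\nabla)Y_0$. We choose $Z_0=0$ and $Z_1=-\alpha\sin\varphi\,\mathcal B(h,\bar y)$. The first two terms are then gradients. Since $\avg{\cos\varphi\sin\varphi}=0$, we have $\avg{\mathcal E}\equiv\NS(\bar y)\equiv u$. We define $Z_2$ by $\partial_\varphi Z_2=-\widetilde{\mathcal E}$, and $Z_j=0$ for $j\geq3$. Thus~\eqref{outer} holds.

\medskip
\textbf{The mean slip.} Let $V=Y_{-1}|_\Sigma+U_{-1}=\alpha\re(e^{i\varphi}(h+Be^{-\mu z}))$. On $\Sigma$, we have $n\cdot\partial_nh=-\dv_\Sigma h$. By~\eqref{bc}, the total normal velocity of order $1$ in the layer is therefore $g\cdot n-\int_0^z\dv_\Sigma V$. We take the mean of the tangential equation at order $\delta^{-2}$. The terms which are linear in $U_{-1}$ with coefficients independent of $\varphi$ drop out. These include the term $(g\cdot n)\partial_zU_{-1}$ and the curvature terms of the Laplacian. Since $P_{-1}=0$, we are left with
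\begin{align*}
\partial_z^2\avg{U_0^\tau}
&=\Big\langle\nabla_VV-\nabla_{Y_{-1}}Y_{-1}-\Big(\int_0^z\dv_\Sigma V\Big)\partial_zV\Big\rangle\\
&=\frac{\alpha^2}{2}\re\Big[(\nabla_hB+\nabla_Bh)e^{-\mu z}+\nabla_{\overline B}B\,e^{-\sqrt2z}+\mu ze^{-\mu z}B\dv_\Sigma h\\
&\hspace{4.5cm}+i\big(e^{-\mu z}-e^{-\sqrt2z}\big)B\dv_\Sigma\overline B\Big].
\end{align*}
The value of $\avg{U_0^\tau}$ at $z=0$ is the integral of this expression against $z\,dz$. The integrals of $ze^{-\mu z}$, $\mu z^2e^{-\mu z}$ and $ze^{-\sqrt2z}$ are $-i$, $-2i$ and $1/2$. Hence
\begin{align*}
\avg{U_0^\tau}|_{z=0}
&=\frac{\alpha^2}{4}\re\Big[-2i\big(\nabla_hB+\nabla_Bh+2B\dv_\Sigma h\big)+\nabla_{\overline B}B+(2-i)B\dv_\Sigma\overline B\Big]\\
&=-\alpha^2S(h,W).
\end{align*}

\textbf{End of the proof.} On $\Sigma$, we have
\[
g^\delta=g-\alpha^2S(h,W)+\delta^{-1}\alpha\re\big(We^{it/\delta^2}\big),
\]
and the last term is removable by~\eqref{L}. If $\Sigma=\Gamma_1$, the restriction of $g^\delta-g$ to $\Gamma_0$ has zero flux, so it is removable by assumption. Condition~\eqref{small} holds when $\|\alpha\|_\infty$ is below a threshold depending only on $B$ and $\eta$. For such $\alpha$, Lemmas~\ref{lem.close} and~\ref{lem.K}(ii) give $\alpha^2S\in\KK$. For a general $\alpha$, we add $m$ copies of $(\alpha/\sqrt m)^2S$ with $m$ large.
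\end{proof}

\subsection{Pumping: creation of a normal velocity}

\begin{proposition}\label{prop.pump}
Let $\Sigma$ be $\Gamma_0$ or $\Gamma_1$. If all tangent data on $\Sigma$ are removable, then all the data of $\BB$ supported on $\Sigma$ are removable.
\end{proposition}

We use a tangential wave whose wavelength is comparable to the thickness of its layer. It drives a thin jet along the wall. Where the flux of this jet varies, fluid is exchanged with the interior. Thus we take $\Phi=\pm x_j$, and $\kappa=|k|\geq2\gamma_0$. We start with the linear problem
\begin{equation}\label{cell}
\partial_\varphi U-D^2U+DP=F,\qquad D\cdot U=G,\qquad\widetilde U\cdot n|_{z=0}=0 .
\end{equation}
No tangential condition is imposed, because tangent data are removable.

\begin{lemma}\label{lem.cell}
Let $m\geq1$ and $\gamma\in[\gamma_0/2,\gamma_0]$. Problem~\eqref{cell} has a linear solution operator $(F,G)\mapsto(U,P)$ from $E^m_\gamma\times E^{m+1}_\gamma$ to $E^{m+2}_\gamma\times E^{m+1}_\gamma$. It is bounded uniformly in $\gamma$, smooth in $\sigma$, and given by the same formulas for all $m$ and $\gamma$. We write $U=\mathcal S(F,G)$.
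\end{lemma}

\begin{proof}
For the mean parts, we integrate from infinity the equations
\[
\partial_z\avg{U\cdot n}=\avg G,\qquad-\partial_z^2\avg{U^\tau}=\avg{F^\tau},\qquad\partial_z\avg P=\avg{F\cdot n}+\partial_z\avg G .
\]
Now assume that the data have zero mean. If $f$ has zero mean and vanishes at $z=0$, Poincar\'e's inequality in $\varphi$ gives
\[
-\int e^{2\gamma z}f\,D^2f=\int|D(e^{\gamma z}f)|^2-\gamma^2|e^{\gamma z}f|^2\geq\frac34\int|D(e^{\gamma z}f)|^2 .
\]
So the homogeneous Dirichlet problems for $D^2$ and $\partial_\varphi-D^2$ are well posed in our spaces, with a gain of two derivatives. We solve in this way
\[
D^2P=D\cdot F-(\partial_\varphi-D^2)G,
\]
and then the components of the momentum equation orthogonal to $k$. We define the last component by $\partial_\varphi(k\cdot U)=G-\partial_z(U\cdot n)$. Applying $\partial_\varphi-D^2$ to this identity shows that the last momentum equation holds. The identity puts $\partial_\varphi(k\cdot U)$ in $E^{m+1}_\gamma$, and the equation then puts $\partial_z^2(k\cdot U)$ in $E^m_\gamma$. In an orthonormal frame containing $k/\kappa$ and $n$, the construction depends only on $\kappa$, and smoothly so.
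\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.pump}]
\textbf{The leading profile.} Let $\nu=\nu_1+i\nu_2=\sqrt{\kappa^2+i}$, with $\nu_1>\kappa$, and let $\Theta(z)=e^{-\kappa z}-e^{-\nu z}$. The field
\[
U^*=\re\big(e^{i\varphi}(\Theta'k/\kappa-i\kappa\Theta n)\big)
\]
solves~\eqref{cell} with $F=0$ and $G=0$. Indeed, its part in $e^{-\kappa z}$ is a harmonic gradient, its part in $e^{-\nu z}$ is killed by $\partial_\varphi-D^2$, and $\Theta(0)=0$. For small real $a$, the implicit function theorem in $E^3_{\gamma_0}$ gives a solution $\mathcal U(a,\sigma)$ of
\[
\mathcal U=aU^*-\mathcal S\big((\mathcal U\cdot D)\mathcal U,0\big),\qquad\mathcal U=aU^*+O(a^2).
\]
The right-hand side gains one derivative, so $\mathcal U$ is smooth in $(a,\sigma)$ with values in every $E^m_{\gamma_0}$. It solves~\eqref{layer} at leading order with $Y_{-1}=0$. Moreover, $\avg{\mathcal U\cdot n}=0$ and $\mathcal U\cdot n=0$ at $z=0$.

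\medskip
\textbf{The flux of the jet.} The mean tangential equation gives $\partial_z\avg{\mathcal U^\tau}=\avg{(\mathcal U\cdot n)\mathcal U^\tau}$. Therefore
\begin{align*}
\mathcal F(a,\sigma):=\int_0^\infty\avg{\mathcal U^\tau}\,dz
&=-\int_0^\infty z\avg{(\mathcal U\cdot n)\mathcal U^\tau}\,dz\\
&=\frac{a^2k}{2}\int_0^\infty z\im(\overline\Theta\,\Theta')\,dz+O(a^3).
\end{align*}
Using $(\nu-\kappa)(\nu+\kappa)=i$ and $2\nu_1\nu_2=1$, the last integral equals
\[
\im\frac{\nu-\kappa}{(\nu+\kappa)^2}-\frac{\nu_2}{4\nu_1^2}=\re\frac1{(\nu+\kappa)^3}-\frac1{8\nu_1^3}.
\]
Since $\nu_1^2=\kappa^2+\nu_2^2$, we can write $\kappa+i\nu_2=\nu_1e^{2i\theta}$ with $\theta\in(0,\pi/4)$. Then $\nu+\kappa=2\nu_1e^{i\theta}\cos\theta$, and the integral equals $-3\tan^2\theta/(8\nu_1^3)$. We conclude that
\begin{equation}\label{jet}
\mathcal F(a,\sigma)=-c(\kappa)\,a^2k+O(a^3),\qquad c(\kappa)>0,
\end{equation}
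where $c$ is smooth and the remainder is $a^3$ times a smooth function of $(a,\sigma)$.

\medskip
\textbf{Construction of the next terms.} Fix an admissible pair $(u,g)$ and its solution $\bar y$. Let $a\in C_c^\infty((0,T)\times\Sigma)$ be small in $L^\infty$. We take $Y_{-1}=0$, $Y_0=\bar y$ and $U_{-1}=\mathcal U(a(t,\sigma),\sigma)$. For $j\geq0$, the layer equations read
\begin{gather*}
\partial_\varphi U_j-D^2U_j+(U_{-1}\cdot D)U_j+(U_j\cdot D)U_{-1}+DP_j=F_j,\\
D\cdot U_j=G_j .
\end{gather*}
Here $G_j$ depends only on earlier profiles, while $F_j$ depends on earlier terms and on $Y_j|_\Sigma$. The mean $\avg{U_j\cdot n}=-\int_z^\infty\avg{G_j}$ is known in advance. For $j\geq1$, we first set $Y_j=-\ell(\avg{U_j\cdot n}|_{z=0}\,n)$, which is allowed by~\eqref{flux}. Then we solve
\[
U_j+\mathcal S\big((U_{-1}\cdot D)U_j+(U_j\cdot D)U_{-1},0\big)=\mathcal S(F_j,G_j)
\]
by a Neumann series in $E^3_\gamma$, for $\gamma\in[\gamma_0/2,\gamma_0)$. The gain of one derivative shows that $U_j$ is a profile. The smallness required of $\|a\|_\infty$, both here and in~\eqref{small}, depends neither on $j$ nor on $\bar y$. All the new terms vanish outside the time support of $a$, and~\eqref{outer} holds with $u^\delta=u$.

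\medskip
\textbf{End of the proof.} By~\eqref{div}, $\partial_z\avg{U_0\cdot n}=-\dv_\Sigma\avg{U_{-1}^\tau}$. Hence
\[
g^\delta=g+\big(\dv_\Sigma\mathcal F(a,\cdot)\big)n+\text{a tangent datum on }\Sigma .
\]
Lemmas~\ref{lem.close} and~\ref{lem.K}(ii) give $-(\dv_\Sigma\mathcal F(a,\cdot))n\in\KK$. For a general $a$, we add $m$ copies of the datum obtained from $a/\sqrt m$ and let $m\to\infty$. By~\eqref{jet} and Lemma~\ref{lem.K}(iii),
\[
\pm\dv_\Sigma\big(c(|k_j|)\,a^2k_j\big)\,n\in\KK\qquad(j<d),
\]
the two signs coming from $\Phi=\pm x_j$. The $k_j$ form a frame, and each function of $C_c^\infty((0,T)\times\Sigma)$ is a difference of squares. So $(\dv_\Sigma f)n\in\KK$ for every tangent datum $f$. Every normal datum with zero flux has this form.
\end{proof}

% ==========================================================================
\section{Saturation on the sliding plate}\label{sec.plate}
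% ==========================================================================

For $e\in\R^{d-1}$, let $h_e=e+\nabla\vartheta_e$ be the potential flow tangent to both walls. The harmonic function $\vartheta_e$ solves a Neumann problem, and we normalize it by a zero mean.

\subsection{The potential flows detect the periods of the wall}

\begin{lemma}\label{lem.period}
Let $a\in\T$. If all the traces $\vartheta_e|_{\Gamma_0}$ are invariant under the translation by $a$, then so is $b$.
\end{lemma}

\begin{proof}
Let $b_a=b(\cdot+a)$. The harmonic function $\vartheta_e(\cdot+a)-\vartheta_e$ has zero Cauchy data on $\Gamma_0$. So it vanishes for $0\leq x_d\leq\min(b,b_a)$. Assume that $b\neq b_a$. These functions have the same mean, so the disjoint open sets $O_\pm=\{\pm(b-b_a)>0\}$ are both nonempty.

We claim that there exist a connected component $O$ of $O_+$ or $O_-$ and a vector $e\neq0$ such that $e\cdot x'$ has a single-valued determination on $O$. When $d=2$, every component is an arc. When $d=3$, the claim is clear if every loop of $O_-$ is homologous to zero in $\T$. Otherwise, fix a loop of $O_-$ with a nonzero class in $\Z^2$. The loops of $O_+$ do not meet it, so their intersection numbers with it vanish and their classes are parallel to its class. We take $e$ orthogonal to this class.

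Replacing $a$ by $-a$ and translating if necessary, we can assume that $O\subset O_+$. Consider the region
\[
\omega=\{(x',x_d)\;;\;x'\in O,\ b_a(x')<x_d<b(x')\}\subset\Omega .
\]
The field $h_e$ is tangent to its top. It is also tangent to its bottom, where it coincides with $h_e(\cdot+a)$. On $\omega$, we have $h_e=\nabla\psi$ with $\psi$ single-valued. Let $h_e'$ be the horizontal part of $h_e$, and set
\[
\mathcal J(x')=\int_{b_a(x')}^{b(x')}\arctan(\psi)\,h_e'\,dx_d\qquad(x'\in O).
\]
This field has a bounded gradient and tends to $0$ at $\partial O$. Its extension by zero is thus Lipschitz on $\T$. By tangency, $\dv\mathcal J=\int_{b_a}^b|h_e|^2/(1+\psi^2)\,dx_d$ in $O$. Integrating over $\T$, we get $h_e=0$ in $\omega$, hence in $\Omega$ by analyticity. This is impossible, because the mean of $h_e$ over $\Gamma_0$ is $e$.
\end{proof}

\subsection{Generation of all slip velocities}

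\begin{proposition}\label{prop.plate}
If $b$ is primitive, then $\LL$ contains every smooth tangent field on $\Gamma_0$.
\end{proposition}

\begin{proof}
We use Proposition~\ref{prop.stream} with $\Sigma=\partial\Omega$ and with $W$ supported on $\Gamma_0$. Let $\mathcal A$ be the closed space of real functions $\psi\in C^\infty(\Gamma_0)$ such that $\psi e\in\LL$ for all $e\in\R^{d-1}$. It contains the constants, since $\Sl\subset\KK$.

\medskip
\textbf{Interaction of the two controls.} Let $e,e'\in\R^{d-1}$ and $h=h_{e'}$. We use a weak potential flow $h/\lambda$ and a strong sliding motion, either $W=\lambda e$ or $W=i\lambda e$. A uniform sliding motion has no streaming of its own. On $\Gamma_1$, the streaming is $O(\lambda^{-2})$. On $\Gamma_0$, formula~\eqref{S} gives
\begin{align*}
4S(h/\lambda,\lambda e)&=\partial_eh+2e\dv_\Sigma h+O(\lambda^{-2}),\\
4S(h/\lambda,i\lambda e)&=-2\partial_eh-3e\dv_\Sigma h+O(\lambda^{-2}).
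\end{align*}
As $\lambda\to\infty$, the limits belong to $\CC$. They change sign with $e$, so they belong to $\LL$. Twice the first one plus the second one is $e\dv_\Sigma h$. Hence
\[
\psi_{e'}:=\dv_\Sigma h_{e'}=\Delta_\Sigma\big(\vartheta_{e'}|_{\Gamma_0}\big)\in\mathcal A .
\]

\textbf{Extraction of Fourier modes.} If $\psi\in\mathcal A$, then
\[
4S(0,i\lambda e+\psi e'/\lambda)=-e\,\partial_{e'}\psi+O(\lambda^{-2}).
\]
So $\mathcal A$ is stable under differentiation. By even reflection of $\vartheta_e$ across $\Gamma_0$, the function $\psi_e$ is real analytic. Let $\xi$ be a distribution annihilating $\mathcal A$. The analytic function $a\mapsto\xi(\psi_e(\cdot+a))$ vanishes to infinite order at $0$, so it is zero. Thus $\xi$ annihilates every Fourier mode present in $\psi_e$. By the Hahn--Banach theorem, the symmetric set
\[
M=\{m\in\Z^{d-1}\;;\;\cos(m\cdot x')\in\mathcal A\text{ and }\sin(m\cdot x')\in\mathcal A\}
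\]
contains $0$ and the spectra of all the $\psi_e$. So it contains the spectra of all the $\vartheta_e|_{\Gamma_0}$.

\medskip
\textbf{Addition of frequencies.} For a complex function $\psi$, formula~\eqref{S} gives
\[
-4S(0,\psi e)=\re\big[(3+i)\,\overline\psi\,\partial_e\psi\big]\,e .
\]
Let $m,l\in M$ with $m\neq0$, let $c\in\mathbb C$, and take $\psi=e^{im\cdot x'}+\bar c\,e^{-il\cdot x'}$. Up to a constant multiple of $e$, which lies in $\LL$, the right-hand side equals
\[
\re\Big[ic\,\big(3(m+l)\cdot e+i(m-l)\cdot e\big)\,e^{i(m+l)\cdot x'}\Big]\,e .
\]
If $m\cdot e\neq0$, the coefficient of $c$ is not zero. Since $c$ is arbitrary, the fields $\cos((m+l)\cdot x')e$ and $\sin((m+l)\cdot x')e$ belong to $\LL$. Such vectors $e$ span $\R^{d-1}$, so $m+l\in M$. Hence $M$ is a subgroup of $\Z^{d-1}$.

If it were a proper subgroup, there would exist $a\in\T\setminus\{0\}$ with $e^{im\cdot a}=1$ for all $m\in M$. All the traces $\vartheta_e|_{\Gamma_0}$ would be invariant under $a$. By Lemma~\ref{lem.period}, $b$ would not be primitive. So $M=\Z^{d-1}$ and $\mathcal A=C^\infty(\Gamma_0)$.
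\end{proof}

By Propositions~\ref{prop.plate} and~\ref{prop.pump}, when $b$ is primitive, all the data of $\BB$ supported on $\Gamma_0$ are removable.

% ==========================================================================
\section{Saturation on the fixed wall and approximate controllability}\label{sec.wall}
% ==========================================================================

\subsection{Generation of all slip velocities}

\begin{proposition}\label{prop.wall}
If all the data of $\BB$ supported on $\Gamma_0$ are removable, then $\LL$ contains every smooth tangent field on $\Gamma_1$.
\end{proposition}

\begin{proof}
We use Proposition~\ref{prop.stream} with $\Sigma=\Gamma_1$.

\medskip
\textbf{Gradient fields.} Consider the harmonic functions $\vartheta\in C^\infty(\overline\Omega)$ with $\partial_n\vartheta=0$ on $\Gamma_1$. Their traces on $\Gamma_0$ are arbitrary, and their traces on $\Gamma_1$ are dense in $C^\infty(\Gamma_1)$. Indeed, let a distribution $\xi$ on $\Gamma_1$ annihilate them. Let $\zeta$ be the harmonic function, defined by transposition, with $\zeta=0$ on $\Gamma_0$ and $\partial_n\zeta=\xi$ on $\Gamma_1$. It is smooth near $\Gamma_0$, and Green's formula gives $\partial_n\zeta=0$ there. So $\zeta=0$ and $\xi=0$.

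Since $4S(h,0)=-Q(h)$ and $\CC$ is closed, we deduce that $-Q(\nabla_\Sigma\psi)\in\CC$ for every $\psi\in C^\infty(\Gamma_1)$. Let $\mathfrak g$ be the induced metric on $\Gamma_1$. Identifying vectors and covectors, we have
\[
Q(\nabla_\Sigma\psi)=\dv_\Sigma\big(2\,d\psi\otimes d\psi-\tfrac12|d\psi|^2\,\mathfrak g\big).
\]
By Nash's embedding theorem~\cite{N}, every smooth Riemannian metric on a closed manifold is a finite sum $\sum d\psi_i\otimes d\psi_i$ with smooth $\psi_i$. For the metric $f\mathfrak g$, where $f>0$, this gives $\sum Q(\nabla_\Sigma\psi_i)=\frac{5-d}{2}\nabla_\Sigma f$. Hence all gradients belong to $\CC$, and therefore to $\LL$. For the metric $C\mathfrak g-d\psi\otimes d\psi$, where $C$ is a large constant, it gives $Q(\nabla_\Sigma\psi)=-\sum Q(\nabla_\Sigma\psi_i)\in\CC$.

\medskip
\textbf{General fields.} We can now take $h=0$ and $W=\nabla_\Sigma\Psi$, with $\Psi$ complex. The two terms $Q$ in~\eqref{S} can be cancelled by the previous step. Hence
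\[
-\im\big(\nabla_\Sigma\Psi\,\Delta_\Sigma\overline\Psi\big)\in\CC .
\]
Let $a\in C^\infty(\Gamma_1)$ be real and take $\Psi=m^{-3/2}a\,e^{\pm imx_j}$, with $m$ a large integer. The oscillating factors cancel, and the field above tends to $\pm a^2|k_j|^2k_j$ in $C^\infty$. These limits belong to $\LL$, and they span all tangent fields.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

Assume that $b$ is primitive. Propositions~\ref{prop.plate} and~\ref{prop.pump} show that the data supported on $\Gamma_0$ are removable. Propositions~\ref{prop.wall} and~\ref{prop.pump} then show the same for $\Gamma_1$. Hence $\KK=\BB$.

By Proposition~\ref{prop.flush}, there is an admissible pair $(0,g)$ whose final state is within $\varepsilon/2$ of $y_1$. We apply~\eqref{removable} with $f=g$ and with $\varepsilon/2$. We obtain an admissible pair $(u,g')$ with $g'\in\Sl$, whose final state is within $\varepsilon$ of $y_1$. The field $y[u,g']$ is a strong solution of system~\eqref{ns}.

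Conversely, assume that $b(\cdot+a)=b$ for some $a\neq0$. The controls are invariant under the translation by $a$. By uniqueness, so is every strong solution starting from $y_0=0$. The invariant fields form a closed subspace of $\mathcal H$. It is proper, since it contains no nonzero field supported in a sufficiently small ball. \qed

% ==========================================================================
\section{Conclusion}
% ==========================================================================

In~\cite{M14}, the boundary layer is a residue which has to be dissipated. For system~\eqref{ns}, the layers are what makes the control possible. They combine two uniform motions with the shape of a wall, and this is enough to imitate boundary controls on both walls.

Several questions remain open. Our construction gives no estimate of the size or of the frequencies of the controls. We have not proved that the fluid can be brought \emph{exactly} to rest with $u$ and $v$ alone, as it can for Burgers' equation. We also do not know whether one of the two controls can be dropped, since our saturation argument starts from their interaction.

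\end{document}
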